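# Mixing Coarse and Fine Quantizers: Stable Compressed Sensing with the Optimal High-Resolution Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order at high resolution, the number of bits that scalar quantization of noiseless, non-adaptive linear measurements needs for stable sparse recovery. For $0<\eta<1$, $N\ge4K$ and any budget of $\mathfrak B\ge C\eta^{-5}K\log^8N$ bits, we design a sensing matrix and two interval quantizers for which a single linear program achieves
$$\|x-\hat x\|_1\le 3\,\sigma_K(x)_1+2^{-(1-\eta)\mathfrak B/K}$$
on the whole unit $\ell_1$-ball of $\mathbb R^N$. Here $\sigma_K(x)_1$ is the best $K$-term approximation error. No encoder of any kind has a better exponent than $\mathfrak B/K$. Unequal resolutions are essential: with a common resolution, such a guarantee with additive error at most $N^{-8}$ costs a factor of order $\log(N/K)$ more bits, for every matrix and decoder (when $K\ge2$).

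## 1. Introduction

A compressive sensor outputs bits, so it is natural to compare it with a coder that sees the signal. Such a coder describes the $K$ largest coefficients to accuracy $\epsilon$ with about $K\log_2(1/\epsilon)+K\log_2(N/K)$ bits. Its error decays like $2^{-\mathfrak B/K}$ in the budget $\mathfrak B$ [2]. It is also *stable*, or instance optimal [3]: for every bounded signal,
$$\|x-\hat x\|_1\le D\,\sigma_K(x)_1+\epsilon \tag{1}$$
with a constant $D$.

Jacques, Degraux and De Vleeschouwer [1] showed that one principle, consistency with the quantized data, applies at every resolution $b$. They then compared resolutions numerically at a fixed budget $\mathfrak B=bM$, where $M$ is the number of measurements. We study the question behind that comparison. How should the budget be spent, and can the raw output of the quantizers match the coder above? Earlier work falls into two groups.

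The first keeps a single scalar quantizer and improves the decoder. Iterative thresholding is now known to reach the optimal error $2^{-b}K/M$ for sparse signals, up to logarithms, at one bit [4] and for dithered multi-bit quantizers [5]. Stability, however, forces $M\gtrsim K\log(N/K)$ [3, 12]. The exponent $b=\mathfrak B/M$ is therefore at most of order $\mathfrak B/(K\log(N/K))$. This logarithmic loss is a long-standing objection to compressed sensing as a means of compression [6].

The second group changes the quantizer. Adaptive thresholds give the exponent $c\mathfrak B/(K\log(N/K))$ [7]. Sigma-Delta quantization followed by an encoding stage gives stable recovery with exponent $c\mathfrak B/(K\log N)$ [8, Cor. 6], which is the closest result to ours. For exactly sparse signals, the logarithm can be avoided by non-monotone quantizers [9] or, for a fixed signal, by $O(K)$ designed measurements [10]. Neither gives (1) for all signals.

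We show that the loss comes from using a *common* resolution. Stability does require many measurements, but only $(1+\eta)K$ of them need about $\log_2(1/\epsilon)$ bits. The others can be short floating-point numbers. To our knowledge, this is the first scalar-quantized scheme with $K\,\mathrm{polylog}\,N$ measurements that is uniformly stable and has an exponent of order $\mathfrak B/K$. Its leading constant is also optimal.

We borrow expander sketches from [11] and the decoder from consistent basis pursuit [13]. Designs with separate parts for locations and values appear in one-bit sensing [14]. The new ingredient is Theorem 4. It deforms one hash function into another, one bit at a time, so that coarse measurements determine a stable sketch up to about $K$ degrees of freedom. The deformation resembles bit-fixing routing to random destinations [15].

**Conventions.** Throughout, $N\ge4K$ and $\epsilon=2^{-\beta}$ for an integer $\beta\ge1$. The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm. We write $[N]=\{1,\dots,N\}$, and $B_1^N$ is the unit $\ell_1$-ball. The operator $\mathcal H_K$ keeps $K$ entries of largest magnitude, and $\sigma_K(x)_p=\|x-\mathcal H_K(x)\|_p$. For $S\subseteq[N]$, the vector $v_S$ equals $v$ on $S$ and zero elsewhere, and $v(S)=\sum_{j\in S}v_j$.

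## 2. Stable Compressed Sensing Framework

We first recall a stable sketch without quantization. Define integers $w,d,m_0$ by
$$512K\le2^w<1024K,\qquad d=24\lceil2\log N+1\rceil,\qquad m_0=d\,2^w .$$
Let $f_1,\dots,f_d:[N]\to\{0,1\}^w$ be independent uniformly random maps. The *bucket* $(t,a)$ is the set $f_t^{-1}(a)$. The matrix $A\in\{0,1\}^{m_0\times N}$ computes bucket sums:
$$(Av)_{t,a}=v\big(f_t^{-1}(a)\big).$$
The following fact is standard [11].

**Proposition 1.** *With probability at least $1-1/N$, all $x,u\in\mathbb R^N$ with $\|u\|_1\le\|x\|_1$ satisfy*
$$\|u-x\|_1\le\tfrac{22}{9}\,\sigma_K(x)_1+\tfrac{8}{3d}\,\|A(u-x)\|_1. \tag{2}$$

*Proof.* Fix $s\le2K$ indices and reveal their $ds$ hash values in turn. Each falls in an already occupied bucket with conditional probability at most $s2^{-w}$. The probability of $ds/24$ or more such repetitions is at most
$$(24es2^{-w})^{ds/24}\le\big(s/(2eK)\big)^{ds/24}.$$
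Multiplying by $\binom Ns\le(eN/s)^s$ gives at most $(2N)^{-s}$. Hence, with probability at least $1-1/N$, every set of $s\le2K$ indices meets at least $(1-\theta)ds$ buckets, where $\theta=1/24$.

By [12, Thm. 13.11], this expansion implies, for all $v$ and all $S$ of size $K$,
$$\|v_S\|_1\le\frac{2\theta}{1-4\theta}\|v_{S^c}\|_1+\frac{\|Av\|_1}{(1-4\theta)d}=\frac{\|v_{S^c}\|_1}{10}+\frac{6\|Av\|_1}{5d}.$$
Take $v=u-x$ and let $S$ index the $K$ largest entries of $x$. The condition $\|u\|_1\le\|x\|_1$ gives $\|v_{S^c}\|_1\le\|v_S\|_1+2\sigma_K(x)_1$. These two inequalities yield (2). ∎

Quantizing every entry of $Ax$ to accuracy $\epsilon$ would cost about $m_0\beta$ bits. We will learn $Ax$ well enough for (2) with about $K\beta$ bits.

## 3. Quantized Sensing Model

A *$b$-bit quantizer*, for an integer $b\ge1$, partitions $\mathbb R$ into at most $2^b$ intervals, called bins, and reports the bin of its input. We observe $x\in B_1^N$ through
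$$y_i=\mathcal Q_i[\langle\phi_i,x\rangle],\qquad i\in[M], \tag{3}$$
where $\mathcal Q_i$ has $b_i$ bits. The budget is $\mathfrak B=\sum_ib_i$. As in [1], the rows and quantizers are fixed in advance, and there is no prequantization noise, feedback or further encoding. The model of [1] has Gaussian rows and one common quantizer.

The scheme is *$(K,D,\epsilon)$-stable* if some decoder $y\mapsto\hat x$ satisfies (1) for all $x\in B_1^N$. In that case, $2^{\mathfrak B}$ balls of radius $\epsilon$ cover the unit $\ell_1$-ball of a $K$-dimensional coordinate subspace. Comparing volumes gives
$$\mathfrak B\ge K\beta . \tag{4}$$
This bound holds for every encoder, whether or not it has the form (3).

We use two quantizers, both depending on a power of two $\rho<1$. We describe them on $[-1,1]$, and their outer bins extend to infinity.

- The **fine** quantizer has bins of width $\rho\epsilon$. It uses $\beta+1+\log_2(1/\rho)$ bits.
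- The **coarse** quantizer cuts each of $[0,\epsilon],[\epsilon,2\epsilon],[2\epsilon,4\epsilon],\dots,[\frac12,1]$, and their negatives, into $1/\rho$ equal bins. It uses $\lceil\log_2(2(\beta+1)/\rho)\rceil$ bits.

If $\lambda,\lambda'\in[-1,1]$ lie in the closure of one coarse bin, then
$$|\lambda-\lambda'|\le\rho\,(|\lambda|+\epsilon). \tag{5}$$

A vector $u$ is *consistent* with $y$ if each $\langle\phi_i,u\rangle$ lies in the closure of the bin $y_i$. Equivalently, the consistency cost of [1] vanishes when each row is given its own quantizer. Our decoder is the linear program
$$\hat x\in\operatorname{argmin}\{\|u\|_1:\ u\text{ is consistent with }y\}. \tag{6}$$

## 4. Mixed-Resolution Sensing

By (5), the coarse quantizer reads a sum $x(\mathcal C)$ accurately whenever $\mathcal C$ contains no large coefficient. The difficulty is that $K$ large coefficients occupy up to $dK$ buckets. Each of these buckets also collects a different part of the tail, so their sums appear to be $dK$ separate unknowns. We add coarse measurements that tie together the $d$ buckets of each large coefficient, without knowing where these coefficients are.

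Fix $0<\eta<1$ and set
$$\alpha=\frac\eta4,\qquad L=\Big\lceil\frac{8d^2(w+1)}{\alpha^2}\Big\rceil,\qquad n=\Big\lceil\frac{12\,d\log N}{\alpha}\Big\rceil,\qquad h=\lfloor(1+3\alpha)K\rfloor,$$
$$\kappa=2(wK+L),\qquad\gamma=\frac{N^{-4/\alpha}}{4Nh^2m_0}.$$
Let $\rho$ be the largest power of two with
$$\rho\le\frac{\gamma}{15N2^w\kappa}. \tag{7}$$
Then $\log(1/\rho)\le C\eta^{-1}\log N$.

**Coarse measurements.** For $\nu\in[n]$, draw independent uniformly random maps $s_\nu:[N]\to[L]$ and $g_\nu:[N]\to\{0,1\}^w$. For $t\in[d]$ and $0\le i\le w$, give the index $j$ the label
$$\pi_{\nu,t,i}(j)=\big(s_\nu(j);\ f_t(j)_1,\dots,f_t(j)_i;\ g_\nu(j)_{i+1},\dots,g_\nu(j)_w\big).$$
At $i=0$ the label does not depend on $t$. At $i=w$ it determines the bucket $f_t(j)$.

For $1\le i\le w$, the pair $(\pi_{\nu,t,i-1},\pi_{\nu,t,i})$ has $L2^{w+1}$ possible values. We call its level sets, possibly empty, the *measured cells*. For every measured cell $\mathcal C$, we apply the coarse quantizer to $x(\mathcal C)$. The number of these measurements is
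$$m=ndwL2^{w+1}\le C\eta^{-3}K\log^7N .$$

**Fine measurements.** Draw an independent standard Gaussian matrix $G\in\mathbb R^{h\times m_0}$. Let $\Gamma$ be $G/(2Nhm_0)$ with each entry rounded toward zero to a multiple of $\rho$. We apply the fine quantizer to the $h$ entries of $\Gamma Ax$.

**Theorem 1.** *Let $N\ge4K$, $0<\eta<1$ and $\epsilon=2^{-\beta}$. The scheme above has at most $C\eta^{-3}K\log^7N$ measurements, and its budget is*
$$\mathfrak B\le(1+\eta)\,K\log_2(1/\epsilon)+C\eta^{-4}K\log^8N. \tag{8}$$
*With probability at least $1-3/N$, for all $x\in B_1^N$ simultaneously, every solution of (6) satisfies*
$$\|x-\hat x\|_1\le3\,\sigma_K(x)_1+\epsilon .$$
*A solution can be computed in time polynomial in $N$, $\beta$ and $1/\eta$.*

The statement in the abstract follows by applying the theorem with $\eta/2$ and $\beta=\lceil(1-\eta)\mathfrak B/K\rceil$. Together with (4), the theorem shows that the smallest budget of a $(K,3,\epsilon)$-stable scheme is
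$$(1+o(1))\,K\log_2(1/\epsilon)\qquad\text{as }\ \frac{\log(1/\epsilon)}{\log^8N}\to\infty,$$
uniformly over $K\le N/4$.

## 5. Analysis

The key property of the coarse measurements is proved in Appendix A (Theorem 4). With probability at least $1-1/N$, each $S\subseteq[N]$ of size $K$ has an associated subspace $V_S\subseteq\mathbb R^{m_0}$ with
$$\dim V_S\le(1+2\alpha)K \tag{9}$$
such that, for all $v\in\mathbb R^N$ and $\delta\ge0$,
$$|v(\mathcal C)|\le\delta\ \text{ for all measured cells disjoint from }S\quad\Longrightarrow\quad\min_{z\in V_S}\|Av-z\|_\infty\le\kappa\delta. \tag{10}$$
These subspaces do not depend on $G$. The fine measurements only have to resolve them.

**Proposition 2.** *Given subspaces $V_S$ satisfying (9), with probability at least $1-1/N$ over $G$,*
$$\|\Gamma z\|_\infty\le\|z\|_\infty\ \ \text{for all }z,\qquad\|\Gamma z\|_\infty\ge\gamma\|z\|_\infty\ \ \text{for all }z\in\textstyle\bigcup_SV_S. \tag{11}$$

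*Proof.* By Markov's inequality, $\sum_{i,k}|G_{ik}|\le2Nhm_0$ with probability at least $1-1/(2N)$. This gives the first bound.

Let the $p\le h$ columns of $U$ be an orthonormal basis of $V_S$. Then $GU$ is a standard Gaussian matrix. The distance from one of its columns to the span of the others is distributed as the norm of a standard Gaussian vector of dimension $h-p+1>\alpha K$. For $a\le1$, this distance is at most $a$ with probability at most $a^{\alpha K}$, since every coordinate of that vector must lie in $[-a,a]$.

Take $a=N^{-4/\alpha}$. There are at most $N^K$ sets $S$, each with $p\le N$ columns. All the distances therefore exceed $a$, except with probability at most $N^{1-3K}\le1/(2N)$. In that case, for $z=U\xi$,
$$\sqrt h\,\|Gz\|_\infty\ge\|GU\xi\|_2\ge a\|\xi\|_\infty\ge a\|z\|_2/\sqrt h .$$
So the second bound holds before rounding, with $2\gamma$ in place of $\gamma$. Rounding changes each entry of the product by at most $m_0\rho\|z\|_\infty\le\gamma\|z\|_\infty$, by (7) and $\kappa\ge d$. ∎

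The constant $\gamma$ is very small. This does no harm, because the errors that it amplifies all carry the factor $\rho$, and $\rho$ costs only $\log_2(1/\rho)$ bits per measurement.

**Proposition 3.** *Assume (10) and (11). If $x,u\in B_1^N$ and $u$ is consistent with the observations of $x$, then*
$$\|A(u-x)\|_\infty\le\frac{\sigma_K(x)_1+\epsilon}{5N2^w}. \tag{12}$$

*Proof.* All unquantized measurements of $x$ and $u$ lie in $[-1,1]$. Put $v=u-x$ and $\delta=\rho(\sigma_K(x)_1+\epsilon)$, and let $S$ index the $K$ largest entries of $x$.

A measured cell $\mathcal C$ disjoint from $S$ has $|x(\mathcal C)|\le\sigma_K(x)_1$, so (5) gives $|v(\mathcal C)|\le\delta$. By (10), $Av=z+e$ with $z\in V_S$ and $\|e\|_\infty\le\kappa\delta$.

The fine measurements give $\|\Gamma Av\|_\infty\le\rho\epsilon\le\delta$. Hence, by (11),
$$\gamma\|z\|_\infty\le\|\Gamma Av\|_\infty+\|\Gamma e\|_\infty\le(1+\kappa)\delta .$$
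It follows that $\|Av\|_\infty\le3\kappa\delta/\gamma$, and (7) gives (12). ∎

*Proof of Theorem 1.* Properties (2), (9), (10) and (11) hold together with probability at least $1-3/N$. Since $x$ is feasible for (6), we have $\|\hat x\|_1\le\|x\|_1\le1$. Summing (12) over the $d2^w$ buckets gives $\|A(\hat x-x)\|_1\le d(\sigma_K(x)_1+\epsilon)/5$. By (2),
$$\|\hat x-x\|_1\le\tfrac{22}9\sigma_K(x)_1+\tfrac8{15}\big(\sigma_K(x)_1+\epsilon\big)\le3\sigma_K(x)_1+\epsilon .$$

The budget is at most
$$(1+3\alpha)K\beta+m\log_2(\beta+1)+(h+m)\big(2+\log_2(1/\rho)\big).$$
Applying $\log_2\lambda\le\lambda$ to $\lambda=\alpha K(\beta+1)/m$ bounds the middle term by $\alpha K(\beta+1)+m\log_2(m/(\alpha K))$. This proves (8).

Finally, all the data of (6) are dyadic rationals with $O(\beta+\eta^{-1}\log N)$ bits. The program is therefore solvable in polynomial time. ∎

The same measurements also control the Euclidean error.

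**Corollary 1.** *In the setting of Theorem 1:*

*(a) For each fixed $x\in B_1^N$, with probability at least $1-4/N$, a polynomial-time decoder returns $\tilde x$ with*
$$\|x-\tilde x\|_2\le5\,\sigma_K(x)_2+\epsilon .$$

*(b) After adding $\lfloor\eta K\rfloor$ suitable fine measurements, with probability at least $1-3/N$, the decoder (6) satisfies, for all $x\in B_1^N$,*
$$\|x-\hat x\|_2\le C\sqrt{\tfrac{\log N}{\eta K}}\,\big(\sigma_K(x)_1+\epsilon\big).$$

*Proof.* (a) We use the Count-Sketch estimator [16]. Let $f'_t(j)$ be $f_t(j)$ with its last bit flipped. Then
$$(Ax)_{t,f_t(j)}-(Ax)_{t,f_t'(j)}=x_j+\sum_{k\ne j}\zeta_kx_k,$$
where the $\zeta_k$ are independent, take each of the values $\pm1$ with probability $2^{-w}$, and vanish otherwise.

One of the $K$ largest entries enters the sum with probability at most $1/256$. By Chebyshev's inequality, the rest of the sum exceeds $\sigma_K(x)_2/\sqrt K$ in magnitude with probability at most $1/256$. So the median over $t$ is within $\sigma_K(x)_2/\sqrt K$ of $x_j$, except with probability at most $2^d128^{-d/2}\le N^{-2}$. Take a union bound over $j$.

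Let $x'$ be the vector of these medians, computed from $A\hat x$ instead of $Ax$, and let $\tilde x=\mathcal H_K(x')$. We have
$$\|x'-x\|_\infty\le\sigma_K(x)_2/\sqrt K+2\|A(\hat x-x)\|_\infty .$$
The claim follows from the standard inequality $\|x-\mathcal H_K(x')\|_2\le\sigma_K(x)_2+3\sqrt K\|x'-x\|_\infty$, from (12), and from $\sigma_K(x)_1\le\sqrt N\sigma_K(x)_2$.

(b) Put $h'=\lfloor\eta K\rfloor$ and $s=\lfloor ch'/\log N\rfloor$. If $s=0$, use $\|\cdot\|_2\le\|\cdot\|_1$. Otherwise, add the rows of a matrix $\Psi\in\{\pm1\}^{h'\times N}$ such that $\Psi/\sqrt{h'}$ has restricted isometry constant at most $1/2$ at order $s$ [12, Ch. 9].

Splitting $v=\hat x-x$ into blocks of size $s$ by decreasing magnitude gives
$$\|v\|_2\le\sqrt2\,\|\Psi v\|_\infty+3\|v\|_1/\sqrt s .$$
Consistency gives $\|\Psi v\|_\infty\le\rho\epsilon\le\epsilon/N$. The added constraints do not affect the proof of Theorem 1, which bounds $\|v\|_1$. ∎

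## 6. Lower Bounds

The results of this section hold for all rows, all interval quantizers and all decoders. The first combines a threshold count with the packing argument of [17].

**Theorem 2.** *Let $K\ge2$ and $D\ge1$, and let the scheme (3) be $(K,D,\epsilon)$-stable. For $I\subseteq[M]$, put $T=1+\sum_{i\notin I}(2^{b_i}-1)$. If $T\le1/(2\epsilon)$, then*
$$\#I\ge\frac{K\log(N/(2K))}{6\log(7DT)}.$$

*Proof.* Let $\mathcal N$ be the common kernel of the rows in $I$, and take $v\in\mathcal N$ with $\|v\|_1=1$. As $\theta$ runs over $[-1,1]$, the observations of $\theta v$ change at no more than $T-1$ points. They are thus constant on an open interval of length at least $2/T$.

Stability gives $2/T\le2(D\sigma_K(v)_1+\epsilon)$. Hence $\|v\|_1\le2DT\,\sigma_K(v)_1$ for all $v\in\mathcal N$. For $K$-sparse $u$ and $v\in\mathcal N$, it follows that
$$\|u\|_1\le\|u-v\|_1+\|v\|_1\le(1+2DT)\|u-v\|_1 .$$

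Let $k=\lfloor K/2\rfloor\ge K/3$. There are at least $(N/(4k))^{k/2}$ subsets of $[N]$ of size $k$ whose pairwise intersections are smaller than $k/2$ [12, Lemma 10.12]. Their $\ell_1$-normalized indicators have $K$-sparse differences of norm at least one.

The images of these indicators in the quotient space $\ell_1^N/\mathcal N$ lie in the unit ball and are $(1+2DT)^{-1}$-separated. That space has dimension at most $\#I$. Comparing volumes gives $(N/(4k))^{k/2}\le(3+4DT)^{\#I}$, which implies the claim. ∎

**Corollary 2.** *Under the assumptions of Theorem 2 on the scheme, suppose that all $b_i$ equal $b$ and that $\epsilon\le N^{-8}$. Then*
$$\mathfrak B\ge\frac{\log(N/(2K))}{12\log(7D)}\;K\log_2(1/\epsilon).$$

*Proof.* Taking $I=[M]$ gives $M\ge M_0:=K\log(N/(2K))/(6\log(7D))$. For $I=\emptyset$ the conclusion of Theorem 2 is false, so $M2^b\ge T>2^{\beta-1}$.

If $b\ge\beta/2$, then $\mathfrak B\ge M_0\beta/2$. Otherwise, since $\beta\ge8\log_2N$,
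$$\mathfrak B\ge M>2^{\beta/2-1}\ge N\beta/2\ge M_0\beta/2 .\qquad∎$$

Theorem 2 also explains the resolution of our coarse measurements. Suppose that at most $2K$ rows have more than $b$ bits. Taking these rows as $I$ gives
$$M2^b\ge\min\Big\{2^{\beta-1},\ \frac{(N/(2K))^{1/12}}{7D}\Big\}.$$
For fixed $D$, large $N$, $\epsilon\le1/N$ and $K,M\le N^{1/20}$, this forces $b\ge c\log N$. In that range, one-bit measurements cannot replace the coarse ones.

Finally, the slack $\eta$ cannot be removed, even for exactly sparse signals.

**Theorem 3.** *Assume $\max(25,6\log_2K)\le\beta\le\min(K,N/K)^2$. If the scheme (3) allows every $K$-sparse $x\in B_1^N$ to be recovered with $\ell_1$-error at most $\epsilon=2^{-\beta}$, then*
$$\mathfrak B\ge K\beta+\tfrac1{200}K\sqrt\beta-3K .$$

The proof is in Appendix B. Taking $N=K^2$ and $\beta=K^2$ shows that (8) cannot be improved to $K\beta+K\,\mathrm{polylog}\,N$.

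## 7. Conclusion

At high resolution, scalar quantization of non-adaptive measurements can be uniformly stable and still match a direct encoding of the $K$ largest coefficients to first order. Consistency is enough for decoding, provided that the sensor mixes resolutions. Every common resolution loses a factor of order $\log(N/K)$.

The result has three limitations. The overhead $K\log^8N$ is not optimized, so the gain appears only at very high accuracy. The matrix is designed, and the measurements are assumed noiseless. The uniform Euclidean bound loses a factor of order $\sqrt{\log N}$ against the usual $\sigma_K(x)_1/\sqrt K$, and we do not know whether this is necessary. It also remains open whether an iteration like that of [1] can replace the linear program.

## Appendix A. Dimension left undetermined by the coarse measurements

This appendix establishes (9) and (10). It uses no property of the maps $f_t$.

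**Theorem 4.** *Fix arbitrary maps $f_1,\dots,f_d:[N]\to\{0,1\}^w$. With probability at least $1-1/N$ over the maps $s_\nu,g_\nu$, every $S\subseteq[N]$ of size $K$ has a subspace $V_S$ satisfying (9) and (10).*

*Proof.* Fix $S$ and put $q=d/\alpha$.

*Step 1: few buckets are crowded.* A word $p\in\{0,1\}^i$, with $0\le i\le w$, is *heavy* for $t$ if it is a prefix of $f_t(j)$ for more than $q2^{w-i}$ indices $j\in S$. The bucket $(t,a)$ is *crowded* if some prefix of $a$ is heavy for $t$.

For fixed $t$, consider the heavy words that have no shorter heavy prefix. They account for disjoint subsets of $S$, and every crowded bucket extends one of them. Such a word of length $i$ has $2^{w-i}$ extensions and accounts for more than $q2^{w-i}$ indices. So each $t$ has at most $K/q$ crowded buckets, and there are at most $\alpha K$ in total.

*Step 2: for some $\nu$, few paths collide.* Let $t\in[d]$ and $j\in S$ be such that the bucket $(t,f_t(j))$ is not crowded. Say that $j'\in S\setminus\{j\}$ *$\nu$-blocks* $(t,j)$ if
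$$\pi_{\nu,t,i}(j')=\pi_{\nu,t,i}(j)\quad\text{for some }0\le i\le w .$$

At a given $i$, at most $q2^{w-i}$ indices of $S$ share the first $i$ bits of $f_t(j)$. Given the values $(s_\nu(j'),g_\nu(j'))$ for all $j'<j$, each such earlier index has the same label as $j$ with probability $2^{-(w-i)}/L$. Thus $(t,j)$ is $\nu$-blocked by an earlier index with conditional probability at most
$$p_0=\frac{(w+1)q}{L}\le\frac{\alpha}{8d}.$$

Let $Y_{\nu,j}\in[0,1]$ be the fraction of $t\in[d]$ for which this happens. Reveal the values $(s_\nu(j),g_\nu(j))$ in the lexicographic order of $(\nu,j)\in[n]\times S$. Each $Y_{\nu,j}$ is determined at its own step and has conditional mean at most $p_0$. Since $e^\lambda\le1+2\lambda$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_{\nu,j}Y_{\nu,j}\Big)\le e^{2p_0nK}.$$
Hence, except with probability at most $N^{-3K}$,
$$\sum_{\nu,j}Y_{\nu,j}\le2p_0nK+3K\log N .$$

The same argument in reverse order handles blocking by later indices. A union bound over both orders and all $S$ has total failure probability at most $2N^{-2K}\le1/N$. Outside this event, averaging over $\nu$ shows that each $S$ has an index $\nu$ for which the number of $\nu$-blocked pairs is at most
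$$2d\Big(2p_0K+\frac{3K\log N}{n}\Big)\le\alpha K .$$
Fix the smallest such $\nu$.

*Step 3: the subspace.* Call a bucket *exceptional* if it is crowded, or if it equals $(t,f_t(j))$ for a $\nu$-blocked pair $(t,j)$. There are at most $2\alpha K$ exceptional buckets. Let $V_S$ be spanned by the columns of $A$ indexed by $S$ and the coordinate vectors of the exceptional buckets. Then (9) holds.

*Step 4: transport of sums.* Suppose that $|v(\mathcal C)|\le\delta$ for all measured cells disjoint from $S$. Let $\mathcal C_{t,i}(j)$ be the level set of $\pi_{\nu,t,i}$ that contains $j$. For $j\in S$, put
$$\xi_j=v\big(\mathcal C_{t,0}(j)\big).$$
This value does not depend on $t$. Put $\xi_j=0$ outside $S$.

Let $(t,a)$ be a non-exceptional bucket and let $j\in S$ belong to it. Each $\mathcal C_{t,i}(j)$ meets $S$ only in $j$. The set $\mathcal C_{t,i-1}(j)\cap\mathcal C_{t,i}(j)$ is the measured cell of $j$. The set $\mathcal C_{t,i-1}(j)$ consists of this cell and one other measured cell, obtained by flipping the $i$-th bit of $f_t$. Likewise, $\mathcal C_{t,i}(j)$ consists of this cell and the one obtained by flipping the $i$-th bit of $g_\nu$. Both of the other cells avoid $S$. Therefore
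$$\big|v(\mathcal C_{t,i}(j))-v(\mathcal C_{t,i-1}(j))\big|\le2\delta,\qquad\text{and so}\qquad\big|v(\mathcal C_{t,w}(j))-\xi_j\big|\le2w\delta .$$

The bucket $(t,a)$ is the disjoint union of $L$ level sets of $\pi_{\nu,t,w}$. Those that meet $S$ are the distinct sets $\mathcal C_{t,w}(j)$ just considered. Each of the others is a union of two measured cells that avoid $S$. Summing,
$$\big|(Av)_{t,a}-(A\xi)_{t,a}\big|\le2wK\delta+2L\delta=\kappa\delta .$$
Let $z$ equal $Av$ on exceptional buckets and $A\xi$ elsewhere. Then $z\in V_S$ and $\|Av-z\|_\infty\le\kappa\delta$, which proves (10). ∎

## Appendix B. Proof of Theorem 3

Step 1 adapts the usual cell count [2] to unequal resolutions. Step 2 is a weighted version of the covering arguments used for one-bit support recovery [18].

We must have $M\ge K$, since otherwise a nonzero $K$-sparse vector lies in the kernel of all rows. Order the rows by decreasing $b_i$ and put $R=\sum_{i>K}b_i$. Then $M\le K+R$.

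*Step 1: counting observations.* Restrict to a $K$-dimensional coordinate subspace, where each threshold defines a possibly trivial half-space. Record, for each signal, the half-spaces that contain it. By Pajor's lemma [19], a family of sets shatters at least as many sets as it has members. Here a shattered set contains at most $K$ half-spaces, and at most one from each row. So there are at most $(eM/K)^K2^{\mathfrak B-R}$ distinct observations.

By volume, there must be at least $2^{K\beta}$. Using $\log_2(e(1+\lambda))\le\lambda/2+3$, we get
$$\mathfrak B\ge K\beta+R-K\log_2\big(e(1+R/K)\big)\ge K\beta+R/2-3K .$$
It remains to rule out $R\le K\sqrt\beta/100$, so assume this inequality.

Call row $i$ *low* if $i>K$ and $b_i\le\beta/2$, and *high* otherwise. Put $p=\lceil K/\sqrt\beta\rceil$, so that $p\le2K/\sqrt\beta\le2K/5$. There are at most $K+2R/\beta<K+p$ high rows. There are at most $R\le\min(N,K^2)/100$ low rows.

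*Step 2: masking $2p$ columns.* In each low row, rank the columns by the magnitude of their entries, breaking ties by index. Call the top column the *leader* of the row. From the columns that lead no low row, draw disjoint uniformly random sets $S_0$ and $J$ of sizes $\lfloor K/2\rfloor$ and $2p$.

In a given low row, the top column of $S_0\cup J$ lies in $J$ with probability at most $4p/K\le8/\sqrt\beta$. For some draw, this happens in at most $8R/\sqrt\beta\le0.08K$ rows. Add the leaders of those rows to $S_0$, and enlarge the result to a set $S$ of size $K-p$ disjoint from $J$. Every low row now attains its largest magnitude over $S\cup J$ inside $S$.

*Step 3: two signals with the same observations.* Since $\#(S\cup J)=K+p$, some $v$ supported on $S\cup J$ with $\|v\|_1=3\epsilon$ lies in the kernel of all high rows. Split $J$ into sets $J_1,J_2$ of size $p$. Draw $u$ uniformly from $[0,1/(2K)]^S$, and put
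$$x=u+v_{J_1},\qquad x'=x-v=u-v_S-v_{J_2}.$$
Both signals are $K$-sparse and lie in $B_1^N$. The high rows do not distinguish them.

For a low row $i$, let $a=\max_{j\in S}|\phi_{ij}|$, so that $|\langle\phi_i,v\rangle|\le3\epsilon a$. If $a=0$, the row does not distinguish the two signals. If $a>0$, the density of $\langle\phi_i,x\rangle$ is at most $2K/a$, so the row distinguishes them with probability at most $6K\epsilon\,2^{\beta/2}$.

The sum of these probabilities over all low rows is at most $0.06K^32^{-\beta/2}<1$. Some $u$ therefore gives identical observations for $x$ and $x'$. Since $\|x-x'\|_1=3\epsilon$, this contradicts recovery with error at most $\epsilon$. ∎

## References

[1] L. Jacques, K. Degraux, C. De Vleeschouwer, "Quantized iterative hard thresholding: Bridging 1-bit and high-resolution quantized compressed sensing," arXiv:1305.1786.

[2] P. T. Boufounos, L. Jacques, F. Krahmer, R. Saab, "Quantization and compressive sensing," arXiv:1405.1194.

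[3] A. Cohen, W. Dahmen, R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, 2009.

[4] N. Matsumoto, A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," arXiv:2207.03427.

[5] J. Chen, M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[6] V. K. Goyal, A. K. Fletcher, S. Rangan, "Compressive sampling and lossy compression," *IEEE Signal Process. Mag.*, 2008.

[7] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," arXiv:1407.8246.

[8] R. Saab, R. Wang, Ö. Yılmaz, "From compressed sensing to compressed bit-streams: practical encoders, tractable decoders," arXiv:1604.00700.

[9] P. T. Boufounos, "Universal rate-efficient scalar quantization," arXiv:1009.3145.

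[10] M. Bakshi, S. Jaggi, S. Cai, M. Chen, "SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits," arXiv:1207.2335.

[11] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," *Proc. Allerton*, 2008.

[12] S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[13] A. Moshtaghpour, L. Jacques, V. Cambareri, K. Degraux, C. De Vleeschouwer, "Consistent basis pursuit for signal and matrix estimates in quantized compressed sensing," arXiv:1507.08268.

[14] S. Gopi, P. Netrapalli, P. Jain, A. Nori, "One-bit compressed sensing: Provable support and vector recovery," *Proc. ICML*, 2013.

[15] L. G. Valiant, G. J. Brebner, "Universal schemes for parallel communication," *Proc. STOC*, 1981.

[16] M. Charikar, K. Chen, M. Farach-Colton, "Finding frequent items in data streams," *Proc. ICALP*, 2002.

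[17] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 2010.

[18] J. Acharya, A. Bhattacharyya, P. Kamath, "Improved bounds for universal one-bit compressive sensing," *Proc. ISIT*, 2017.

[19] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.
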